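# Median-Tree Estimation of Mutual Information: Distribution-Free Lower Bounds That Are Efficient Above Smoothness $d/4$

Claude

*Autonomous unpublished manuscript*

***Abstract*—A rank-based estimate of the mutual information between two random vectors of total dimension $d$ is built on a non-product partition into statistically equivalent cells. Its design uses no knowledge of the distribution. The estimate is strongly consistent for every distribution, and it comes with a lower confidence bound whose asymptotic level holds uniformly over all distributions. Suppose that the joint and marginal log copula densities have Hölder smoothness $s$ in logit coordinates, with polynomially growing norms. For $s>d/4$, the estimate and the bound are asymptotically efficient, in every dimension and with no bound on the copula density from above or below. For $s\le d/4$, every distribution-free lower bound falls short by order at least $n^{-3s/(2s+d)}$ in the worst case. This exponent is attained adaptively when the two vectors have equal dimension and $s\le \min\{1,d/4\}$.**

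***Index Terms*—Mutual information, data-dependent partitions, statistically equivalent blocks, strong consistency, asymptotic efficiency, distribution-free confidence bounds.**

## I. Introduction

The mutual information (MI) between $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ measures their dependence without reference to a model or to the scale of the coordinates. This explains its use in feature selection, registration and independence testing. It also places two demands on an estimate computed from $n$ independent and identically distributed (i.i.d.) observations. The estimate should be reliable when nothing is known about the distribution, and it should be as accurate as possible when the distribution is regular.

Histogram methods address the first demand. Following Darbellay and Vajda [2], Silva and Narayanan [1] studied data-dependent partitions whose cells are product sets but do not form a grid. They proved density-free strong consistency for Gessaman's partition and for median trees with about $n^a$ points per cell, $2/3<a<1$. They closed by asking for a design that also achieves a nearly optimal rate of convergence. Later work treats regularized trees [3], independence testing [4] and partitioned spacings [5].

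The theory of smooth functionals addresses the second demand. Let $d=p+q$. For densities on a cube that are bounded away from zero and have smoothness $s$, efficient estimation is possible for $s>d/4$. Below this threshold the classical rate is $n^{-4s/(4s+d)}$ [6]–[9]. First-order corrections [10] are efficient for $s>d/2$. So are the weighted nearest-neighbor estimates of Berrett, Samworth and Yuan [11], which allow unbounded supports. The confidence statements of all these methods rest on smoothness, which cannot be verified from data.

Without such assumptions only one-sided statements are informative [12], [13], and a lower bound cannot exceed order $\log n$ [14]. The standard distribution-free lower bounds fit a function $u$ and evaluate a variational formula on held-out data [15], [16]. When the marginals are uniform, their gap is at least of the order of the squared Hellinger error of $e^u$ as a density estimate. That error has minimax order $n^{-2s/(2s+d)}$ [17], so this approach cannot reach the parametric rate for $s<d/2$.

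### A. Contribution and Organization

We show that one tree-based procedure meets both demands. It is strongly consistent and gives an asymptotically valid lower bound for every distribution (Theorem 1). It is efficient on a class of copulas of smoothness $s>d/4$ that includes unbounded ones, such as the Gaussian (Theorem 2). To our knowledge, no distribution-free bound on MI was known to be efficient for $d/4<s\le d/2$.

Below $d/4$, distribution-free validity has a price. The rate cannot be better than $n^{-3s/(2s+d)}$ (Theorem 3), which is slower than the classical estimation rate. We attain this exponent for $p=q$ and $s\le\min\{1,d/4\}$ (Theorem 4).

The main device is a polynomial in finitely many moments that lies below the Kullback–Leibler divergence for all pairs of distributions and is nearly exact for smooth pairs. Several other ingredients are borrowed:

- Harmonic numbers replace logarithms of counts as in [18], [19].
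- Splitting along the widest coordinate goes back to [20].
- Unbiased estimation of polynomial expansions underlies [7], [8], [21].
- Liu, Mukherjee and Robins [22] used projections to obtain nearly assumption-free one-sided statements for quadratic functionals.
- Our converse uses moment matching [23] and is related to tolerant testing [24].

Section II gives preliminaries and Section III defines the estimate. Section IV treats arbitrary distributions and Section V smooth ones. Section VI lists what remains open. The longer proofs are in the appendices.

## II. Preliminaries

### A. Divergence Restricted to a Partition

Let $P$ be the law of $Z=(X,Y)$, let $Q=P_X\times P_Y$, and let $I=D(P\|Q)\in[0,\infty]$. We write $i=\log(dP/dQ)$ when it exists, and $\mu f=\int f\,d\mu$. Logarithms are natural.

Let $\pi$ be a finite partition into cells $B=B_1\times B_2$ of positive probability. Denote the conditional laws on $B$ by $P_B$ and $Q_B$, and put $D_B=D(P_B\|Q_B)$. Let $i_\pi=\log(P(B)/Q(B))$ on $B$, and let $D_\pi=Pi_\pi$. The chain rule reads

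$$I=D_\pi+\sum_{B\in\pi}P(B)D_B. \tag{1}$$

We use Pinsker's inequality $\|\mu-\nu\|_1^2\le2D(\mu\|\nu)$ and, for bounded $u$, the variational inequality [15]

$$D(\mu\|\nu)\ge\mu u-\nu(e^u-1). \tag{2}$$

On a compact metric space, the supremum of the right side over continuous $u$ equals $D(\mu\|\nu)$.

### B. Ranks and Smoothness Classes

Our procedures depend only on the order of the observations in each coordinate, with ties broken independently at random. The distributional transform [25] makes each coordinate uniform, reproduces this order and preserves $I$. We may therefore assume that every coordinate has the logistic distribution function $F(z)=1/(1+e^{-z})$. Note that $F'=F(1-F)$.

The $C^s$ norm bounds the derivatives up to order $\lceil s\rceil-1$ and the Hölder constants, of exponent $s-\lceil s\rceil+1$, of the highest ones.

**Definition 1:** For $s>0$ and $L\ge1$, we say that $P\in\mathcal S(s,L)$ if $Z$, $X$ and $Y$ have positive copula densities, and each of these three densities $c$ satisfies the following. For all $t\ge1$, the function $z\mapsto\log c(F(z_1),F(z_2),\dots)$ has $C^s$ norm at most $(2+t)^L$ on $\{\|z\|_\infty\le t\}$.

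For suitable $L$, the class contains any positive $C^s$ copula density on the closed cube. It also contains, for every $s$, any nonsingular Gaussian copula. Indeed, its logarithm is quadratic in the normal scores $g=\Phi^{-1}\circ F$, the derivative $g'$ is bounded, and $g''=g'(1-2F+gg')$.

### C. Two Inequalities

A *box* is a product of possibly unbounded intervals. Let $P_m$ be the empirical measure of $m$ observations. The relative Vapnik–Chervonenkis inequalities [26, Th. 5.1] imply that, with probability at least $1-m^{-10}$,

$$|P_m(A)-P(A)|\le C\left(\sqrt{\frac{P(A)\log m}{m}}+\frac{\log m}{m}\right)\quad\text{for all boxes }A, \tag{3}$$

where $C$ depends only on $d$. A sample that satisfies (3) is called *typical*.

Next, let $S$ be a function of independent variables, and let $S_j'$ be its value after the $j$th variable is resampled. Burkholder's inequality for the Doob martingale, with the inequalities of Minkowski and Jensen, gives

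$$\|S-\mathbb ES\|_a^2\le C\sum_j\|S-S_j'\|_a^2,\qquad a\in\{2,4\}. \tag{4}$$

The constants $c,C>0$ may change from line to line. They depend only on $d$ and the confidence level, and also on $s,L$ when smoothness is assumed. Bounds are asserted for large $n$, uniformly over the distributions under consideration.

## III. The Mutual Information Estimate

Fix integers $b=b_n$ such that $\log b/\log\log n\to\infty$ and $\log b/\log n\to0$. Thus $b=n^{o(1)}$ eventually exceeds every power of $\log n$. Put

$$G=b^{14},\qquad m=\lfloor n/(G+1)\rfloor,\qquad k=b^4.$$

Form $G+1$ disjoint batches of $m=n^{1-o(1)}$ observations. One batch is the *design*, with empirical measure $P^0$. If $n$ is too small for the construction below, all outputs are zero.

### A. The Partition

For each coordinate $j$ define the score

$$t_j=F^{-1}\circ\hat F_j,\qquad \hat F_j(a)=\frac{1+mP^0\{z:z_j\le a\}}{m+2}.$$

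An edge $(a,a']$ in direction $j$ has *score length* $t_j(a')-t_j(a)$.

Start from $\pi_0=\{\mathbb R^d\}$. To obtain $\pi_{\ell+1}$, cut the edge of greatest score length of each cell of $\pi_\ell$ at the median of the design points in that cell. Each cell of $\pi_\ell$ then holds $\lfloor m2^{-\ell}\rfloor$ or $\lceil m2^{-\ell}\rceil$ design points.

In a non-product partition, one observation enters the marginal counts of many cells. We measure this by the *overlap*

$$W(\pi)=\max\left\{\sup_x\sum_{B:\,x\in B_1}\frac{P^0(B)}{P^0_X(B_1)},\ \sup_y\sum_{B:\,y\in B_2}\frac{P^0(B)}{P^0_Y(B_2)}\right\}.$$

From now on $\pi=\pi_\ell$, where $\ell$ is the largest integer with $m2^{-\ell}\ge k$ and $W(\pi_\ell)\le b$. Since $W(\pi_\ell)\le2^\ell$, we have $\ell\ge\lfloor\log_2b\rfloor$.

For a typical design, $P(B)$, $P_X(B_1)$ and $P_Y(B_2)$ agree with their design values up to a factor $1+o(1)$. In particular, all are at least $k/(2m)$.

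### B. A Polynomial Minorant of the Divergence

Let $r=\lfloor d/4\rfloor$ and $M=8d+1$. Let $(e_a)$ be the orthonormal product Legendre basis of the polynomials of degree at most $r$ on $[0,1]^d$.

Consider probability measures $\mu,\nu$ on a space with a measurable map $\theta$ into $[0,1]^d$. We identify a polynomial $u$ with $u\circ\theta$. For a signed measure $\gamma$ put $\Pi\gamma=\sum_a(\gamma e_a)e_a$. With $E_M(u)=\sum_{j=0}^Mu^j/j!$, define

$$u_0=0,\qquad u_{j+1}=u_j+\Pi\big(\mu-E_M(u_j)\nu\big),\qquad u=u_M. \tag{5}$$

Since $\|\Pi\gamma\|_\infty\le C\|\gamma\|_1$, we have $\|u\|_\infty\le A$ for a constant $A$ that depends only on $d$. Set

$$T(\mu,\nu)=\mu u-\nu\left(E_M(u)-1+\frac{e^Au^{M+1}}{(M+1)!}\right). \tag{6}$$

**LEMMA 1:**

(a) $T(\mu,\nu)\le D(\mu\|\nu)$ for all $\mu,\nu$.

(b) $T$ is a fixed polynomial in the differences $(\mu-\nu)e_a$ and finitely many moments of $\theta$ under $\nu$. Each monomial contains at least two differences. Hence $|T|\le C\|\mu-\nu\|_1^2$.

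(c) Let $0\le\eta\le\delta\le1/2$. Suppose that $v=\log(d\mu/d\nu)$ satisfies $|v|\le\delta$, and that $|v-u^*|\le\eta$ for a polynomial $u^*$ of degree at most $r$. Suppose also that the matrix $(\nu(e_ae_{a'}))$ is within $\delta$ of the identity in operator norm. Then $D(\mu\|\nu)-T(\mu,\nu)\le C(\eta^2+\delta^M)$.

*Proof:* Since $M+1$ is even, the function integrated against $\nu$ in (6) is at least $e^u-1$. Thus (2) gives (a).

For (b), write (5) as

$$u_{j+1}=u_j+\Pi(\mu-\nu)-\Pi\big((E_M(u_j)-1)\nu\big).$$

By induction, every monomial in the coefficients of $u_j$ contains a difference. The claim follows because $T$ equals $(\mu-\nu)u$ minus terms of order at least two in $u$.

For (c), the matrix condition and the equivalence of norms on polynomials give $\|u^*\|_\infty\le C\delta$. They also give $\|\Pi(w\nu)-w\|_\infty\le C\delta\|w\|_\infty$ for every $w$ of degree at most $r$. As long as $\|u_j\|_\infty\le C\delta$,

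$$e^v-E_M(u_j)=u^*-u_j+O\big(\eta+\delta\|u_j-u^*\|_\infty+\delta^{M+1}\big).$$

Inserting this in (5), induction yields $\|u_j-u^*\|_\infty\le C(\eta+\delta^{j+1})$ for $j\le M$. The gap in (2) equals $\mu(e^{u-v}-1-(u-v))$, which is $O(\eta^2+\delta^{2M+2})$. The right side of (2) differs from $T$ by $O(\delta^{M+1})$. □

On a cell $B=\prod_j(a_j,a_j']$ we take

$$\theta_j(z)=\frac{t_j(z_j)-t_j(a_j)}{t_j(a_j')-t_j(a_j)},\qquad T_B=T(P_B,Q_B).$$

By (1) and Lemma 1(a), for every distribution,

$$\Theta:=D_\pi+\sum_{B\in\pi}P(B)T_B\le I. \tag{7}$$

For $d\le3$ we have $r=0$ and $T_B=0$.

### C. The Estimator and the Confidence Bound

Each remaining batch produces an estimate $S=S_0+S_1$ of $\Theta$. Let $N_B$, $N_B^X$ and $N_B^Y$ be its counts in $B$, $B_1\times\mathbb R^q$ and $\mathbb R^p\times B_2$. With $H(N)=\sum_{j=1}^N1/j$, put

$$S_0=\sum_{B:\,N_B>0}\frac{N_B}{m}\Big[H(N_B-1)-H(N_B^X-1)-H(N_B^Y-1)+H(m-1)\Big]. \tag{8}$$

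This is the histogram formula of [1] with harmonic numbers in place of logarithms.

To define $S_1$, let $K$ be the degree of the polynomial in Lemma 1(b). Form $3K+1$ disjoint sub-batches of size $\lfloor m/(3K+1)\rfloor$. The last one gives cell frequencies $\hat P(B)$. The others form $K$ triples.

The three members of a triple give the empirical versions of $P_B$, $P_X(\cdot|B_1)$ and $P_Y(\cdot|B_2)$, and the product of the last two estimates $Q_B$. In each monomial of $T_B$, evaluate the $j$th factor with the $j$th triple. Call the result $\hat T_B$, and set it to zero if any of these $3K$ empirical measures is undefined. Put $S_1=\sum_B\hat P(B)\hat T_B$. Note that always $|S|\le C\log m$.

Let $S^{(1)},\dots,S^{(G)}$ be the batch values. For $\alpha\in(0,1/2)$, let $z_\alpha$ be the upper $\alpha$-quantile of the standard normal law. Define

$$\hat I_n=\frac1G\sum_gS^{(g)},\qquad \hat\sigma^2=\frac mG\sum_g(S^{(g)}-\hat I_n)^2,\qquad \underline I_n=\hat I_n-\frac{z_\alpha\hat\sigma+1/b}{\sqrt{Gm}}. \tag{9}$$

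## IV. Distribution-Free Guarantees

### A. Controlling the Estimation Error

The partition may have $m^{1-o(1)}$ cells, but the following bounds do not depend on their number.

**LEMMA 2:** For every $P$, conditionally on a typical design:

(a) $|\mathbb ES-\Theta|\le m^{-5}$.

(b) $\|S-\mathbb ES\|_4\le Cb/\sqrt m$.

(c) If $Pi^2<\infty$ and $P_m$ is the empirical measure of the batch, then

$$m\operatorname{Var}(S-P_mi)\le C\Big(P(i-i_\pi)^2+b\sqrt{I-D_\pi}+\frac{\log m}{b}\Big).$$

Parts (a) and (b) also hold for $S_0$, with $D_\pi$ in place of $\Theta$.

(The proof is in Appendix I.)

### B. The Result

**THEOREM 1:**

(a) For every distribution on $\mathbb R^p\times\mathbb R^q$, including those with $I=\infty$, $\hat I_n\to I$ almost surely.

(b) With the supremum taken over all distributions, $\sup_P\mathbb P(\underline I_n>I)\le\alpha+C/b_n$.

*Proof:* (a) By the Borel–Cantelli lemma, the design is typical for all large $n$, almost surely. Given a typical design, Lemma 2(b) bounds the fourth central moment of $\hat I_n$ by $Cb^4/n^2$. This is summable, so Lemma 2(a) gives $\hat I_n-\Theta\to0$ almost surely.

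Consider the sum of the score lengths of the $d$ edges of a cell. Averaged over the two children, it is at most $1-1/(2d)$ times that of the parent. Its average over $\pi$ is therefore at most $2d\log(m+1)(1-1/(2d))^\ell$, which tends to zero because $\ell\ge\lfloor\log_2b\rfloor$.

Map each coordinate to $[0,1]$ by $F$. Since $F$ is Lipschitz, (3) shows that $\sum_BP(B)\operatorname{diam}(B)\to0$ in these coordinates. For continuous $u$ on $[0,1]^d$, apply (2) on $\pi$ to the function equal to $\inf_Bu$ on each cell. This gives

$$D_\pi\ge Pu-Q(e^u-1)-o(1).$$

Hence $D_\pi\to I$. By Lemma 1(b), Pinsker's inequality and (1), $|\Theta-D_\pi|\le C\min\{1,I-D_\pi\}$. Thus $\Theta\to I$.

(b) Condition on a typical design. The variables $\xi_g=\sqrt m(S^{(g)}-\mathbb ES)$ are i.i.d. and centered, with $\|\xi_g\|_4\le Cb$. Let $v^2$ be their variance. Then $\mathbb E|\hat\sigma^2-v^2|\le Cb^2/\sqrt G=Cb^{-5}$, so

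$$\mathbb P(|\hat\sigma-v|>b^{-2})\le C/b. \tag{10}$$

Outside this event, (7) and Lemma 2(a) show that $\underline I_n>I$ implies

$$G^{-1/2}\sum_g\xi_g>z_\alpha v+\frac1{2b}.$$

If $v\le b^{-2}$, this has probability at most $4b^{-2}$ by Chebyshev's inequality. Otherwise we use $\mathbb E|\xi_g|^3\le Cb^2v$. The Berry–Esseen theorem then bounds the probability by $\alpha+Cb^2/(v^2\sqrt G)\le\alpha+C/b$. □

## V. Applications to Smooth Distributions

### A. Efficiency Above $d/4$

It remains to control the approximation error. Put $s_*=\min\{r+1,d/3\}$, and note that $s_*>d/4$.

**PROPOSITION 1:** Let $s\le s_*$. Uniformly over $P\in\mathcal S(s,L)$ and typical designs,

$$I-D_\pi+P(i-i_\pi)^2\le m^{-2\min\{s,1\}/d+o(1)},\qquad I-\Theta\le m^{-2s/d+o(1)}.$$

(The proof is in Appendix II.)

**THEOREM 2:** Let $s>d/4$ and $\sigma^2=\operatorname{Var}i(Z)$. Uniformly over $P\in\mathcal S(s,L)$,

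$$n\,\mathbb E\Big(\hat I_n-\frac1n\sum_{j=1}^ni(Z_j)\Big)^2\to0$$

and

$$\underline I_n=\frac1n\sum_{j=1}^ni(Z_j)-\frac{z_\alpha\sigma}{\sqrt n}+o_{\mathbb P}(n^{-1/2}).$$

In particular, $\sqrt n(\hat I_n-I)$ converges in law to $N(0,\sigma^2)$. For $s\le d/4$, both $\hat I_n-I$ and $\underline I_n-I$ are $O_{\mathbb P}(n^{-2s/d+o(1)})$, uniformly over $\mathcal S(s,L)$.

*Proof:* After changing $L$, we may replace $s$ by $\min\{s,s_*\}$. The moments of $i$ are uniformly bounded on the class, and $|\hat I_n|\le C\log m$. Atypical designs are therefore negligible.

Given a typical design, Lemma 2(c) and Proposition 1 yield

$$m\operatorname{Var}(S-P_mi)\to0.$$

Lemma 2(a) and Proposition 1 yield $|\mathbb E(S-P_mi)|\le n^{-2s/d+o(1)}$. Average over the $G$ independent batches. The mean squared difference between $\hat I_n$ and the mean of $i$ over these batches is then at most $o(1/n)+n^{-4s/d+o(1)}$.

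Since $Gm/n\to1$, that mean differs from the mean over the full sample by $o(n^{-1/2})$ in $L_2$. Finally, $|v-\sigma|^2\le m\operatorname{Var}(S-P_mi)$, so (10) gives $\hat\sigma-\sigma\to0$ in probability. All the claims follow. □

*Remark 1:* The function $i-I$ is the influence function of MI in the nonparametric model, so $\sigma^2$ is the efficiency bound [10], [27, Ch. 25]. For $s>d/4$, the bound $\underline I_n$ thus agrees to first order with the normal bound of an observer who is given the values $i(Z_j)$. By Theorem 1(b), it keeps its asymptotic level when smoothness fails.

### B. The Price of Validity Below $d/4$

The next result shows that the threshold cannot be lowered. It needs validity only over bounded densities.

**THEOREM 3:** Let $s\le d/4$, $L\ge1$ and $\beta>0$. Let $V_n$ be any statistics with $\limsup_n\sup_P\mathbb P(V_n>I)\le\alpha$, where the supremum is over densities on $[0,1]^d$ with values in $[1/2,3/2]$. Then there is $c=c(d,s,\beta)>0$ such that

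$$\liminf_n\ \sup_{P\in\mathcal S(s,L)}\mathbb P\big(I-V_n\ge c\,n^{-3s/(2s+d)}\big)\ge1-\alpha-\beta.$$

*Proof:* Take $\psi(x,y)=\psi_1(x)\psi_2(y)$, where the factors are smooth and compactly supported in open unit cubes, with $|\psi_j|\le1$, $\int\psi_j=0$ and $\int\psi_j^3>0$. Put

$$R=\lceil2n^{3/(2d+4s)}\rceil,\qquad J=R^d\ge2n,\qquad \epsilon=c_0R^{-s}.$$

Divide $[0,1]^d$ into $J$ congruent cubes. On the $j$th cube use the density $1+\zeta_j\psi$, with $\psi$ translated and dilated to that cube. Both marginals are uniform. Hence $I=J^{-1}\sum_j\Psi(\zeta_j)$, where

$$\Psi(\zeta)=\int(1+\zeta\psi)\log(1+\zeta\psi)=\frac{\zeta^2}2\int\psi^2-\frac{\zeta^3}6\int\psi^3+O(\zeta^4).$$

Let $\kappa_1=\frac12\int\psi^2$. Fix $a\in(0,1/2]$ so small that $\kappa_0:=\Psi(a)/a^2<\kappa_1$. We compare two priors under which the $\zeta_j$ are i.i.d.

- Under prior 1, $\zeta_j=\pm\epsilon$ with equal probabilities. For small $c_0$ all these distributions belong to $\mathcal S(s,L)$, and $I/\epsilon^2\to\kappa_1$ uniformly.
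- Under prior 0, $\zeta_j=a$ with probability $\epsilon^2/(a^2+\epsilon^2)$, and $\zeta_j=-\epsilon^2/a$ otherwise. Since $J\epsilon^2\to\infty$, we have $I/\epsilon^2\to\kappa_0$ in probability.

Both priors have mean $0$ and second moment $\epsilon^2$. Their higher moments are at most $\epsilon^2$ in absolute value.

Draw a Poisson number of observations with mean $2n$. The cubes are then independent, and their counts are Poisson with mean $\lambda=2n/J\le1$. Given $h$ points in a cube, their mixture density relative to the uniform law is $\mathbb E\prod_{l\le h}(1+\zeta\psi(z_l))$.

The two mixture densities coincide for $h\le2$. In general they differ by at most $2^{h+1}\epsilon^2$, and each is at least $2^{-h}$. The $\chi^2$-divergence for one cube is therefore at most

$$4\epsilon^4\sum_{h\ge3}\frac{(8\lambda)^h}{h!}\le C\epsilon^4\lambda^3.$$

Since $J\epsilon^4\lambda^3\le8c_0^4$, the total $\chi^2$-divergence is at most $\exp(Cc_0^4)-1$. The Poisson sample has at least $n$ points with probability tending to one. For small $c_0$, the two mixtures of $n$-samples thus differ by at most $\beta+o(1)$ on every event.

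The event $\{V_n>(\kappa_0+\kappa_1)\epsilon^2/2\}$ has probability at most $\alpha+o(1)$ under prior 0. Its probability under prior 1 is then at most $\alpha+\beta+o(1)$. On its complement, under prior 1, $I-V_n\ge(\kappa_1-\kappa_0)\epsilon^2/3$. Finally, $\epsilon^2$ has order $n^{-3s/(2s+d)}$. □

The two priors can be distinguished only by triples of nearby observations. Counting such triples gives a matching bound.

**THEOREM 4:** Let $p=q$. There is a rank-based statistic $\underline I_n'$, defined without reference to $s$ or $L$, with the following properties.

(a) With the supremum taken over all distributions, $\sup_P\mathbb P(\underline I_n'>I)\to0$.

(b) For all $s\le\min\{1,d/4\}$, $L\ge1$ and $\beta>0$,

$$\sup_{P\in\mathcal S(s,L)}\mathbb P\big(I-\underline I_n'>n^{-3s/(2s+d)+\beta}\big)\to0.$$

(The proof is in Appendix III.)

*Remark 2:* If $p=q\le2$, then $d/4\le1$ and Theorems 1–4 cover every $s>0$. The single bound $\max\{\underline I_n,\underline I_n'\}$ has asymptotic level $\alpha$ over all distributions and attains the exponent $\min\{1/2,\,3s/(2s+d)\}$.

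## VI. Discussion and Future Work

The choice of cell size raised in [1] comes from a tradeoff between estimation and approximation errors. With the corrections used here, the estimation bias is negligible even for cells of $n^{o(1)}$ points. One design then serves all smoothness levels above $d/4$. The remaining bias has a known sign by (7), and this is what makes the confidence bound distribution-free.

Two limitations remain. First, for $s<d/4$ the optimal exponent is determined only when $p=q$ and $s\le1$. In the other cases we have shown only that it lies between $2s/d$ and $3s/(2s+d)$. Second, the results are asymptotic. The powers of $b$ and the degree of the minorant were chosen to keep the proofs short, and we make no claim about performance at moderate sample sizes.

## Appendix I: Proof of Lemma 2

### A. The Mean

Let $N$ be binomial with parameters $m-1$ and $a$. From $H(N)=\int_0^1(1-x^N)/(1-x)\,dx$ we get

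$$\mathbb E[H(m-1)-H(N)]=\sum_{j=1}^{m-1}\frac{(1-a)^j}{j}=-\log a+O\Big(\frac{e^{-ma}}{ma}\Big).$$

Write (8) as an average over the observations. Given that one observation lies in $B$, each of the three counts, reduced by one, is such a binomial with $ma\ge k/2$. Thus $\mathbb ES_0=D_\pi+O(e^{-k/2})$.

Fix $B$ and condition on the $3K$ counts used by $\hat T_B$. If all are positive, the factors of each monomial are independent and unbiased. They are all positive except with probability $Ce^{-ck}$. Since $\hat P(B)$ is independent of $\hat T_B$, we get $\mathbb ES_1=\sum_BP(B)T_B+O(e^{-ck})$. This proves (a).

### B. The Influence of One Observation

Put $\varepsilon=(\log m)/b^2$ and $\tau_B=\|P_B-Q_B\|_1$. Define

$$w_X(x)=\sum_{B:\,x\in B_1}\frac{P(B)}{P_X(B_1)},$$

and define $w_Y$ likewise. The overlap condition gives $w_X,w_Y\le Cb$.

Remove one observation. Call the other $m-1$ observations *good* if all counts used by $S$ are within a factor $1\pm\varepsilon$ of their means, and all conditional sample moments used by $S_1$ are within $\varepsilon$ of their expectations. There are $O(m)$ conditions, and each expected count is at least $ck$. By the inequalities of Bernstein and Hoeffding, the failure probability is at most $Cm\exp(-c\log^2m)$.

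Suppose that the others are good, and insert the removed observation at $z=(x,y)\in B$. In terms of the counts of the others, the part of $mS_0$ that depends on $z$ is

$$H(N_B)-H(N_B^X)-H(N_B^Y)-\sum_{B':\,x\in B_1'}\frac{N_{B'}}{N_{B'}^X}-\sum_{B':\,y\in B_2'}\frac{N_{B'}}{N_{B'}^Y}.$$

Up to a constant independent of $z$, this equals

$$i_\pi(z)-w_X(x)-w_Y(y)+O(b\varepsilon). \tag{11}$$

In $S_1$, the insertion changes either a weight $\hat P(B)$ or at most one factor of each monomial. A factor changes by at most $C$ divided by the relevant count. At least one difference factor is untouched, and it is $O(\tau_B+\varepsilon)$. Hence $mS_1$ changes by at most $C\omega(z)$, where

$$\omega(z)=\sum_BP(B)(\tau_B+\varepsilon)\left[\frac{1_B(z)}{P(B)}+\frac{1_{B_1}(x)}{P_X(B_1)}+\frac{1_{B_2}(y)}{P_Y(B_2)}\right].$$

We have $\omega\le Cb$. Also $|i_\pi|\le\log m$, since $P(B)\ge1/m$ and $P(B)^2\le Q(B)\le1$. Resampling the observation therefore changes $S$ by at most $Cb/m$ when the others are good, and by at most $C\log m$ otherwise. Now (4) gives (b).

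### C. Comparison with the Information Density

We have $w_X(x)=\int e^{i_\pi}dP_Y$, while $\int e^i\,dP_Y=1$ for $P_X$-almost every $x$. Thus

$$P_X|w_X-1|\le Q|e^{i_\pi}-e^i|=\sum_BP(B)\tau_B\le\sqrt{2(I-D_\pi)}.$$

The same holds for $w_Y$, and $P\omega=3\sum_BP(B)(\tau_B+\varepsilon)$. Since $w_X,w_Y,\omega\le Cb$,

$$P_X(w_X-1)^2+P_Y(w_Y-1)^2+P\omega^2\le Cb\big(\sqrt{I-D_\pi}+\varepsilon\big).$$

Apply (4) with $a=2$ to $S-P_mi$, and use (11) and $b\varepsilon=(\log m)/b$. The event that the others are not good is independent of the resampled observation. Its contribution is absorbed in the bound, because $Pi^2\le2P(i-i_\pi)^2+2\log^2m$. This proves (c). □

## Appendix II: Proof of Proposition 1

In this appendix and the next, $\Lambda$ denotes a factor $(\log m)^C$. Choose $\lambda_0$, a negative power of $\log m$, so small that the following holds on $\{\|z\|_\infty\le4\log m\}$: the densities of $Z$, $X$ and $Y$ vary by a factor at most $1.1$ over sup-norm distance $4\lambda_0$. Definition 1 allows this choice. Since these densities integrate to one, they are at most $\Lambda$ on that set.

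Every cut has at least $k$ design points on each side. Hence each finite endpoint $a$ of an edge satisfies $F'(a)\ge ck/m$ and $|a|\le\log m$.

### A. Scores and True Lengths

Let $(a,a+\lambda]$ be a coordinate interval with $\lambda\le\lambda_0$ and probability $\mu\ge(\log m)^2/m$. Put $\gamma=\sqrt{\log m/(m\mu)}$.

For $z$ in this interval, (3) gives $\hat F_j(z)-\hat F_j(a)=F(z)-F(a)+O(\mu\gamma)$. Here $\mu$ has order $\lambda F'(a)$. Applied to half-lines, (3) also gives $y(1-y)=F'(a)(1+O(\lambda+\gamma))$ for $y$ between $\hat F_j(a)$ and $\hat F_j(z)$. Integrating $1/(y(1-y))$, we obtain

$$t_j(z)-t_j(a)=z-a+O\big(\lambda(\lambda+\gamma)\big). \tag{12}$$

The bound for half-lines likewise gives

$$|t_j(z)-z|\le\Lambda\,(mF'(z))^{-1/2}\quad\text{if }F'(z)\ge m^{-2/3}. \tag{13}$$

Every edge of length at most $\lambda_0$ satisfies the hypothesis of (12). A longer edge contains an interval of length $\lambda_0$ that does: take it next to a finite endpoint, or around zero if the edge is $\mathbb R$. Thus the true length and the score length of any edge, both truncated at $\lambda_0$, agree within a factor two.

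### B. The Shape of the Cells

Consider any depth with $m2^{-\ell}\ge k$. Call a cell *small* if all its edges have length at most $\lambda_0$. Let $h_B$ be the minimum of $\lambda_0$ and the longest edge length of $B$.

When an edge of length $\lambda$ is cut, both parts have length at least $\min\{\lambda,\lambda_0\}/10$. Suppose that one part were shorter. The portion of that child in $[-3\log m,3\log m]^d$ carries at least $0.4$ of the parent's probability. Nine disjoint translates of this portion, by distances less than $\lambda_0$, fit in the parent. Each has at least $1/1.1$ times its probability, which is a contradiction.

Every edge of $B$ is either $\mathbb R$ or was created by cutting the edge of greatest score length of an ancestor. By Part A, every edge of $B$ therefore has length at least $ch_B$. So $B$ contains a cube of side $ch_B$ inside $[-2\log m,2\log m]^d$. Comparing volumes, and using $P(B)\ge1/m$ and the bound on the density, we get

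$$\sum_Bh_B^d\le\Lambda,\qquad h_B\ge m^{-1/d}/\Lambda. \tag{14}$$

In particular, at most $\Lambda$ cells are not small.

To bound the overlap, fix $x$. Consider the small cells with $x\in B_1$ and $h/2<h_B\le h$, where $h\le\lambda_0$. They are disjoint and lie over the cube of radius $h$ around $x$. That cube has $P_X$-probability at most $CP_X(B_1)$ for each of them. Together they contribute at most $C$ to $w_X(x)$.

There are $O(\log m)$ dyadic scales $h$, and any other cell contributes at most one. The same argument applies to $w_Y$. Hence $W(\pi_\ell)\le\Lambda\le b$, and the tree reaches its full depth. Then $P(B)\le Ck/m$, and Jensen's inequality with (14) gives

$$\sum_BP(B)h_B^a\le m^{-a/d+o(1)},\qquad0<a\le d. \tag{15}$$

### C. The Approximation Error

Recall that $P(B)D_B=\int_B(i-i_\pi)\,dP$. The function $i$ grows polynomially and the coordinates have exponential tails. Thus, for any union $E$ of cells,

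$$\sum_{B\subset E}P(B)(D_B+|T_B|)+\int_E(i-i_\pi)^2dP\le\Lambda\,(P(E)+1/m). \tag{16}$$

The cells that are not small have total probability at most $m^{-1+o(1)}$.

On a small cell, $|i-i_\pi|$ is at most the oscillation of $i$, which is at most $\min\{1,\Lambda h_B^{\min\{s,1\}}\}$. Therefore $D_B\le\Lambda h_B^{2\min\{s,1\}}$. With (15) and (16), this proves the first bound of the proposition. It also proves the second for $s\le1$, because $|T_B|\le CD_B$.

Now let $1<s\le s_*$, so that $d\ge4$. Call $B$ *regular* if $h_B\le m^{-1/(4d)}$ and $F'(z_j)\ge m^{-2/3}$ on $B$ for all $j$. By (14), the other cells have total probability at most $m^{-3/4+o(1)}+Cm^{-2/3}$. Since $2s/d\le2/3$, (16) accounts for them.

On a regular cell we apply Lemma 1(c) with $\delta=m^{-1/(8d)}$ and $v=i-i_\pi$. First, $|v|\le\Lambda h_B\le\delta$.

Second, each edge has probability at least $cm^{-2/3}h_B\ge m^{-11/12}/\Lambda$. By (12), $\theta$ is within $\Lambda(h_B+m^{-1/24})$ of the affine map of $B$ onto the unit cube. The density of $Q_B$ relative to the uniform law on $B$ is $1+O(\Lambda h_B)$. Both errors are $o(\delta)$, so the matrix condition holds.

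Third, take the Taylor polynomial of $v$ of degree $\lceil s\rceil-1\le r$ at a point of $B$, and evaluate it at $(t_j(z_j))_j$. This is a polynomial $u^*$ in $\theta$. By (13), we may take

$$\eta_B=\Lambda\Big(h_B^s+\max_j\sup_{z\in B}(mF'(z_j))^{-1/2}\Big)\le\delta.$$

The function $F'$ varies by a bounded factor on a small cell, and $\int_{|z|\le\log m}dF/F'=2\log m$. With (15), the sum of $P(B)\eta_B^2$ over regular cells is thus at most $m^{-2s/d+o(1)}+\Lambda/m$. Since $\delta^M\le1/m$, the second bound follows from (1) and (7). □

## Appendix III: Proof of Theorem 4

### A. Construction

Let $N=|\pi|$. Let $R$ range over the powers of two for which $J=R^d$ satisfies $bJ\le\sqrt N$.

For each edge of a cell $B$, consider all design values of that coordinate that fall in the edge. Cut the edge into $R$ intervals holding equal numbers of them, up to one. This divides $B$ into $J$ subcells $A=A_1\times A_2$.

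Call $B$ *admissible* if every $A_1$ satisfies $mP^0_X(A_1)\ge k$ and $R^pP^0_X(A_1|B_1)\in[1/2,2]$, and every $A_2$ satisfies the corresponding conditions. Let $D^{(R)}\le I$ be the divergence restricted to the partition obtained by subdividing the admissible cells.

We use three batches. The first gives $S_0$ and the probability vector

$$\hat q_A=\hat P_X(A_1|B_1)\,\hat P_Y(A_2|B_2),\qquad A\subset B.$$

The second gives cell frequencies $\hat P(B)$. From the third, take the first three observations in $B$, and let $A,A',A''$ be their subcells. Put

$$\chi_B=\frac{1\{A=A'\}}{\hat q_A}-\frac{1\{A=A'=A''\}}{6\hat q_A^2}-\frac56,\qquad V^{(R)}=S_0+\sum_{B\text{ admissible}}\hat P(B)\chi_B.$$

Define the observable quantities

$$U=\sum_BP^0(B)\Big(\frac1{P_X^0(B_1)}+\frac1{P_Y^0(B_2)}\Big),\qquad e_R=\frac J{\sqrt N}+\frac{R^pU}m.$$

Set $\underline I_n'=\max_R\,(V^{(R)}-2b^2e_R)$. Set it to zero if no $R$ is available or some quantity is undefined.

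We work on the event that the design and the three batches are typical. There every cell receives at least three observations, $\hat P(B)$ has order $1/N$, and $\hat q_A$ has order $1/J$.

### B. Validity

In this part, sums over $B$ run over admissible cells. The function $\varphi(g)=g\log g-g+1$ has a positive fourth derivative. Therefore

$$\varphi(g)\ge\varphi_3(g):=\frac{(g-1)^2}2-\frac{(g-1)^3}6\qquad(g\ge0).$$

Put $g_A=P_B(A)/\hat q_A$ and

$$K_B=\sum_{A\subset B}\hat q_A\varphi(g_A),\qquad \Gamma_B=\sum_{A\subset B}\hat q_A(\varphi-\varphi_3)(g_A)\ge0,\qquad \Gamma=\sum_B\hat P(B)\Gamma_B.$$

Condition on the first two batches and on the cell labels of the third. The $\chi_B$ are then independent. Expanding $\varphi_3$ shows that $\mathbb E\chi_B=K_B-\Gamma_B$. Since $\varphi-\varphi_3\ge g^3/12$ for large $g$,

$$\mathbb E\chi_B^2\le CJ^2\Big(1+\sum_A\hat q_Ag_A^3\Big)\le CJ^2(1+\Gamma_B).$$

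By Chebyshev's inequality and $bJ\le\sqrt N$, except with probability $C/b^2$,

$$\Big|\sum_B\hat P(B)(\chi_B-K_B)+\Gamma\Big|\le\frac{bJ}{\sqrt N}\sqrt{1+\Gamma}\le be_R+\Gamma. \tag{17}$$

Three further errors separate $S_0+\sum_B\hat P(B)K_B$ from $D^{(R)}$. The first is $S_0-D_\pi$, whose $L_2$ norm is at most $Cb/\sqrt m$ by Lemma 2. The second is $\sum_B(\hat P(B)-P(B))K_B$, whose $L_2$ norm is at most $C\log m/\sqrt m$ because $0\le K_B\le C\log m$.

The third comes from using $\hat q_A$ in place of $Q_B(A)$. It consists of four sums of the form $\pm\sum_AP(A)\log\rho_A$. Here $\rho_A\in[1/2,2]$ is the ratio of the empirical to the true marginal probability of $A_1$, $A_2$, $B_1$ or $B_2$. We use $|\log\rho-(\rho-1)|\le(\rho-1)^2$.

Each linear part is a centered empirical mean of a nonnegative function that is bounded by $CbR^p$ and has mean at most one. Its variance is at most $CbR^p/m$. Each quadratic part satisfies

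$$\mathbb E\sum_AP(A)(\rho_A-1)^2\le CR^pU/m. \tag{18}$$

The three errors thus have total $L_1$ norm at most $Cbe_R$. With Markov's inequality and (17), except with probability $C/b$,

$$D^{(R)}-2\Gamma-2b^2e_R\le V^{(R)}\le D^{(R)}+2b^2e_R. \tag{19}$$

There are $O(\log m)=o(b)$ values of $R$. A union bound proves (a).

### C. The Rate

Let $P\in\mathcal S(s,L)$ with $s\le\min\{1,d/4\}$. By Appendix II, $N=m^{1-o(1)}$ and $w_X,w_Y\le\Lambda$. Since $p=d/2$, each factor of a small cell has volume at least $m^{-1/2}/\Lambda$. Integrating $w_X$ and $w_Y$ over $[-\log m,\log m]^p$ bounds the contribution of small cells to $U$ by $\Lambda\sqrt m$. The other cells contribute at most $\Lambda$.

Choose $J$ within a constant factor of $m^{(d-4s)/(2d+4s)}$. This value is available for large $n$, and it gives

$$e_R\le m^{-3s/(2s+d)+o(1)}.$$

Consider a small cell with $P_X(B_1),P_Y(B_2)\ge4kR^p/m$. By (3), its edges are divided into lengths that are equal up to a factor $1+o(1)$. By the choice of $\lambda_0$, the cell is admissible. The conditional divergence in each of its subcells is at most $\Lambda(h_B/R)^{2s}$.

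By the definition of $U$ and (14), all other cells have total probability at most $CkR^pU/m+m^{-1+o(1)}$. Thus (15) and (16) give

$$I-D^{(R)}\le m^{o(1)}\big((mJ)^{-2s/d}+e_R\big)\le m^{-3s/(2s+d)+o(1)}.$$

It remains to bound $\Gamma$. On a small admissible cell, $g_A$ is bounded above and away from zero, so $(\varphi-\varphi_3)(g_A)\le C(g_A-1)^4$. This is at most $\Lambda h_B^{4s}$ plus a constant times the four terms $(\rho_A-1)^2$. On any other admissible cell, $\Gamma_B\le CJ^2$. By (15) and (18), on the typical event,

$$\mathbb E\Gamma\le m^{o(1)}\big(m^{-4s/d}+e_R+J^2/m\big)\le m^{-3s/(2s+d)+o(1)}.$$

Markov's inequality and the left side of (19) prove (b). □
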